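# ARBITRARY INERTIA, ACCELERATION AND EXACT THRESHOLDS FOR PROXIMAL EXTRAGRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Wang, Wang and He proved that their doubly-inertial proximal extragradient algorithm (DEGA) converges on convex composite problems. Their hypotheses force the main inertial parameter to be non-decreasing and below $1/3$, and the step sizes to be below $1/(2L)$. They obtain no rate. We show that, on a larger region of step sizes, the two inertial parameters may vary arbitrarily in $[0,\widehat\alpha]$ and $[0,1]$ for any $\widehat\alpha<1$, and that the objective gap is $o(1/k)$. If the first parameter follows Nesterov's rule, the gap is $O(1/k^2)$ and the iterates converge, whatever the second parameter does in $[0,1]$. This holds for update steps up to $(\sqrt{17}-1)/(2L)$ at a suitable predictor step, where that bound is sharp. We also find the exact inertia threshold on a set of step sizes with nonempty interior, and show by a periodic orbit that the classical extragradient step-size condition does not allow arbitrary inertia.

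**Keywords.** Extragradient method, Composite optimization, Inertial methods, Acceleration, Exact thresholds.

## 1. Introduction

This paper concerns the composite problem
$$\min_{x\in\mathcal H}\ \{F(x):=f(x)+g(x)\}\tag{1.1}$$
on a real Hilbert space $\mathcal H$, for example $\mathbb R^n$. Here $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, closed and convex, and the solution set $S$ is nonempty. The optimal value is denoted by $F^*$.

The proximal gradient method for (1.1) has two classical modifications. The first is Korpelevich's extragradient step [12], which evaluates the gradient at a predicted point. Nguyen et al. [16] adapted it to (1.1) with a predictor step $s$ and an update step $\eta$. They proved an $O(1/k)$ rate for $s\le\eta\le 1/L-s$.

The second modification is inertia. Nesterov's rule [15] leads to FISTA and its $O(1/k^2)$ rate [6]. For slightly stronger damping, convergence of the iterates and an $o(1/k^2)$ rate were obtained in [9, 4]. Convergence of the iterates in the critical case was settled recently in [8, 10].

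These results depend on where the gradient is evaluated. Johnstone and Moulin [11] studied a single proximal gradient step whose base point is extrapolated by $\alpha$ and whose gradient point is extrapolated by $\beta$. For constant parameters, their theorem requires $L\eta\beta\le\alpha$ and $L\eta(1-\beta)<2(1-\alpha)$. At a fixed step size, $\beta$ must therefore approach $1$ together with $\alpha$. The choice $\beta=0$ is the heavy-ball method, which has no $O(1/k^2)$ guarantee under any predetermined schedule [13].

Inertial extragradient schemes are usually analyzed as methods for monotone operators, which leads to small inertia or to under-relaxation [7, 2]. For (1.1), Yu, Wang, Wang and He [17] introduced the DEGA, which has two inertial sequences $\{\alpha_k\}$ and $\{\beta_k\}$ (Algorithm 1 below). Their main result [17, Theorem 3.6] gives convergence in $\mathbb R^n$ if
$$0<s\le\eta,\qquad 2L\eta\le1-L^2s^2,\tag{1.2}$$
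the sequence $\{\alpha_k\}$ is non-decreasing, and a further inequality holds that forces $\sup_k\alpha_k<1/3$. They leave the question of a rate open.

We improve this theorem as follows. For $0<s<1/L$ and $\eta>0$, let
$$\sigma:=\frac L\eta\left(\max\left\{\frac{\eta-s}{\sqrt{1-L^2s^2}},\ \frac{s}{1-Ls}-\eta\right\}\right)^2,\qquad \theta:=L\eta\left(\frac{Ls}{1-Ls}\right)^2.\tag{1.3}$$

- **Arbitrary inertia (Theorem 3.7).** If $\sigma+\theta<1$, which is strictly weaker than (1.2), the DEGA converges with rate $o(1/k)$ for all $\alpha_k\in[0,\widehat\alpha]$, $\widehat\alpha<1$, and all $\beta_k\in[0,1]$. If $\beta_k\le\alpha_k$, the condition $(1+\widehat\alpha)\sigma<2$ suffices.
- **Acceleration (Theorem 4.1).** If $\sigma<1$ and $\alpha_k$ follows a Nesterov-type rule, including the critical one, the rate is $O(1/k^2)$ and the iterates converge for all $\beta_k\in[0,1]$. The extragradient step thus removes the coupling between the two inertial parameters.
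- **Sharpness (Section 5).** The condition $(1+\widehat\alpha)\sigma<2$ is also necessary when $s+\eta=2/L$ and $Ls\le2/3$. We determine the exact threshold for $\widehat\alpha$ on an adjacent triangle of step sizes as well.

We regard an iteration as a proximal step with relative error, as in [14], and use energies of the kind found in [1, 3, 6]. The new ingredients are a sign alternative that eliminates $\beta_k$ (Lemma 3.3) and a geometric bound on the prediction error (Lemma 3.4).

Section 2 collects the tools. Sections 3 and 4 treat bounded inertia and Nesterov-type inertia, respectively. Section 5 studies sharpness, and Section 6 concludes.

## 2. Preliminaries

Replacing $(f,g,s,\eta)$ by $(f/L,g/L,Ls,L\eta)$ changes neither the iterates nor the numbers (1.3). **From now on we take $L=1$.** Unless stated otherwise, $0<s<1$ and $\eta>0$. Put
$$\delta:=\eta-s,\qquad N:=\frac s{1-s},\qquad M:=\max\left\{\frac{\delta}{\sqrt{1-s^2}},\,N-\eta\right\},$$
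so that $\sigma=M^2/\eta$ and $\theta=\eta N^2$. Since $N-\eta>-\delta/(1-s)$, we have $M>0$ and, for either sign of $\delta$,
$$\delta^2\le(1-s^2)\sigma\eta.\tag{2.1}$$
Let $D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Lemma 2.1** ([5, Theorem 18.15]). *For all $x,y\in\mathcal H$,*
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le D(x,y)\le\tfrac12\|x-y\|^2,$$
$$\|\nabla f(x)-\nabla f(y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

We use two standard facts about nonnegative sequences. If $a_{k+1}\le a_k-b_k+c_k$ and $\sum c_k<\infty$, then $\{a_k\}$ converges and $\sum b_k<\infty$. A non-increasing summable sequence is $o(1/k)$.

The next lemma isolates an argument of [8, 10].

**Lemma 2.2.** *Let $t_k\ge1$, $\sum1/t_k=\infty$ and $z_k:=x_{k-1}+t_k(x_k-x_{k-1})$. Suppose that $F(x_k)\to F^*$ and that, for some sequence $a_k\ge0$, the quantity $a_k+\|z_k-x^*\|^2$ converges for every $x^*\in S$. Then $\{x_k\}$ converges weakly to a point of $S$.*

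*Proof.* The sequence $\{z_k\}$ is bounded, and
$$x_k=(1-1/t_k)x_{k-1}+z_k/t_k.\tag{2.2}$$
Hence $\{x_k\}$ is bounded. Its weak cluster points lie in $S$ by weak lower semicontinuity. Let $x',x''$ be two of them. Subtracting the corresponding convergent quantities shows that $\langle z_k,x'-x''\rangle$ has a limit $\ell$. By (2.2) and $\sum1/t_k=\infty$, also $\langle x_k,x'-x''\rangle\to\ell$. Thus $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, so $x'=x''$. □

## 3. Doubly-Inertial Algorithm with Arbitrary Inertia

We first recall the method of [17] and then prove convergence when $\{\alpha_k\}$ stays away from $1$.

### 3.1. Algorithmic framework

**Algorithm 1** (DEGA [17]). Choose $x_0,x_1\in\mathcal H$. For $k\ge1$, take $\alpha_k,\beta_k\in[0,1]$ and compute
$$\begin{aligned}w_k&=x_k+\alpha_k(x_k-x_{k-1}),& v_k&=x_k+\beta_k(x_k-x_{k-1}),\\ y_k&=\mathbf{prox}_{sg}(w_k-s\nabla f(v_k)),& x_{k+1}&=\mathbf{prox}_{\eta g}(w_k-\eta\nabla f(y_k)).\end{aligned}$$

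We write
$$d_k:=x_k-x_{k-1},\quad G_k:=\frac{w_k-x_{k+1}}\eta,\quad r_k:=y_k-x_{k+1},\quad e_k:=\nabla f(v_k)-\nabla f(y_k),$$
$$D_k:=D(x_k,y_k),\qquad \varepsilon_k:=\max\{\beta_k-\alpha_k,0\},\qquad\Delta_k:=F(x_k)-F^*.$$
The gap $\Delta_k$ is finite for $k\ge2$, and estimates involving it are read for such $k$. Note that
$$d_{k+1}=\alpha_kd_k-\eta G_k,\qquad w_k-y_k=\eta G_k-r_k.\tag{3.1}$$

### 3.2. Convergence analysis

**Assumption 1.** *We have $0\le\alpha_k\le\widehat\alpha<1$ for all $k$, and one of the following holds:*

*(a) $0\le\beta_k\le\alpha_k$ for all $k$, and $(1+\widehat\alpha)\sigma<2$;*

*(b) $0\le\beta_k\le1$ for all $k$, and $\sigma+\theta<1$.*

**Remark 3.1.** Let $s\le\min\{\eta,1/2\}$. If $M=N-\eta$, then $M\le N-s=sN$, and so $\sigma\le sN^2\le\min\{\theta,1/2\}$. For such steps, the inequality in (a) is therefore equivalent to
$$(1+\widehat\alpha)(\eta-s)^2<2\eta(1-s^2),$$
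and $\sigma<1$ is equivalent to $(\eta-s)^2<\eta(1-s^2)$.

The first lemma holds for any choice of $v_k$. Its first inequality is [16, Lemma 4(ii)] in our notation.

**Lemma 3.2.** *For all $z\in\mathcal H$,*
$$F(x_{k+1})\le F(z)+\langle G_k,x_{k+1}-z\rangle+\tfrac12\|r_k\|^2-D(z,y_k).\tag{3.2}$$
*Moreover,*
$$\|r_k\|^2\le\langle r_k,\delta G_k-se_k\rangle.\tag{3.3}$$

*Proof.* The two proximal steps give
$$G_k-\nabla f(y_k)\in\partial g(x_{k+1}),\qquad (\eta G_k-r_k)/s-\nabla f(v_k)\in\partial g(y_k).$$
Monotonicity of $\partial g$ yields (3.3). By Lemma 2.1,
$$f(x_{k+1})\le f(z)-D(z,y_k)+\langle\nabla f(y_k),x_{k+1}-z\rangle+\tfrac12\|r_k\|^2.$$
Adding the subgradient inequality for $g$ at $x_{k+1}$ gives (3.2). □

The analysis in [17] pays for $\|v_k-w_k\|$ at every step. The following alternative avoids this cost when $\beta_k\le\alpha_k$.

**Lemma 3.3.** *For each $k$, at least one of the following holds:*

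*(A) $\|e_k\|^2\le2D_k$ and $\|e_k\|^2\le-\langle e_k,d_{k+1}+r_k\rangle$;*

*(B) $\|e_k\|^2\le\langle e_k,\eta G_k-r_k+\varepsilon_kd_k\rangle$.*

*If $\beta_k=0$, then (A) holds.*

*Proof.* Suppose that $\beta_k\langle e_k,d_k\rangle\le0$, that is, $\langle e_k,x_k-v_k\rangle\ge0$. The three-point identity and Lemma 2.1 give
$$D_k=D(x_k,v_k)+D(v_k,y_k)+\langle e_k,x_k-v_k\rangle\ge\tfrac12\|e_k\|^2.$$
Also $\|e_k\|^2\le\langle e_k,v_k-y_k\rangle\le\langle e_k,x_k-y_k\rangle$, and $x_k-y_k=-d_{k+1}-r_k$. This is (A).

Otherwise $\langle e_k,d_k\rangle>0$. Then (B) follows from $\|e_k\|^2\le\langle e_k,v_k-y_k\rangle$ and $v_k-y_k=\eta G_k-r_k+(\beta_k-\alpha_k)d_k$. □

Next we bound the prediction error $r_k$ in case (B). Put
$$P:=\frac\delta s-\frac\eta2,\qquad \Omega:=1+\frac2P-\frac{\eta^2}{4P^2}\quad(\text{when }P>0).$$

**Lemma 3.4.** *Let $r,G,e,\zeta\in\mathcal H$ satisfy $\|r\|^2\le\langle r,\delta G-se\rangle$ and $\|e\|^2\le\langle e,\eta G-r+\zeta\rangle$. Then*
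$$\|r\|\le M\|G\|+N\|\zeta\|.$$
*If $P>0$ and $\Omega>0$, the same bound holds with $\eta/\sqrt\Omega$ in place of $M$.*

*Proof.* Assume $r\ne0$ and let $n:=r/\|r\|$. The function $\phi(u):=\frac12(\|u\|-\langle n,u\rangle)$ is positively homogeneous and $1$-Lipschitz. For $u=\eta G-r+\zeta$, the second hypothesis reads $\|e-u/2\|\le\|u\|/2$, so $-\langle n,e\rangle\le\phi(u)$. The first hypothesis then gives
$$\|r\|\le\delta\langle n,G\rangle+s\,\phi(\eta G-\|r\|n+\zeta).\tag{3.4}$$
Call $m\ge0$ *admissible* if
$$\Psi(\gamma):=sP\gamma+\frac s2\left(\sqrt{\eta^2-2\eta m\gamma+m^2}+m\right)\le m\qquad\text{for all }\gamma\in[-1,1].$$
For such $m$, homogeneity gives $\delta\langle n,G\rangle+s\phi(\eta G-m\|G\|n)\le m\|G\|$. Comparing with (3.4),
$$\|r\|-m\|G\|\le s\,\big|\|r\|-m\|G\|\big|+s\|\zeta\|,$$
and hence $\|r\|\le m\|G\|+N\|\zeta\|$.

If $P,\Omega>0$, then $m=\eta/\sqrt\Omega$ is admissible. Indeed, the inequality $\sqrt X\le\frac{PX}{\eta m}+\frac{\eta m}{4P}$ cancels the terms in $\gamma$ and gives
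$$\Psi(\gamma)\le\frac{sm}{2\eta}\left(P\Omega+P+\frac{\eta^2}{4P}+\eta\right)=\frac{sm}{2\eta}(2P+2+\eta)=m.$$
It remains to find an admissible $m\le M$ in all cases. Note that $\Psi$ is concave.

*Case 1: $2\delta\ge\eta^2$.* Take $m=\delta\le M$. Then $\Psi(1)=m$ and $\Psi'(1)=\delta-\eta^2/2\ge0$, so $m$ is admissible.

*Case 2: $\delta(2+\eta)\le s\eta(1+\eta)$.* Take $m=N-\eta=(s\eta-\delta)/(1-s)>0$. Then $\Psi(-1)=m$ and $2\Psi'(-1)=\delta(2+\eta)-s\eta(1+\eta)\le0$, so $m$ is admissible.

*Case 3: both inequalities fail.* Let $R:=\delta/s$, so that $\eta=s(R+1)$. The failure of Case 2 gives $R,P>0$ and $\eta R<2P(1+\eta)$. The failure of Case 1 gives $2P<\eta R$. Thus $0<\frac\eta{2P}-\frac1R<\frac\eta R$, and
$$\Omega-\frac{\eta^2(1-s^2)}{\delta^2}=\frac{\eta^2}{R^2}-\left(\frac\eta{2P}-\frac1R\right)^2>0.$$
Hence $\Omega>0$ and $\eta/\sqrt\Omega\le M$. □

The two alternatives now combine into one estimate.

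**Lemma 3.5.** *Let $\bar\sigma>\sigma$, and put*
$$\rho:=\frac{s^2\bar\sigma}{\bar\sigma-(1-s^2)\sigma}\in(0,1),\qquad\bar\theta:=\frac{\theta\bar\sigma}{\bar\sigma-\sigma}.$$
*Then*
$$\|r_k\|^2\le\bar\sigma\eta\|G_k\|^2+2\rho D_k+\frac{\bar\theta}\eta\varepsilon_k^2\|d_k\|^2,\tag{3.5}$$
$$2\eta\big(\Delta_{k+1}-\Delta_k+(1-\rho)D_k\big)\le(\alpha_k^2+\bar\theta\varepsilon_k^2)\|d_k\|^2-\|d_{k+1}\|^2+(\bar\sigma-1)\|\eta G_k\|^2.\tag{3.6}$$

*Proof.* In case (A), (3.3) gives $\|r_k\|\le|\delta|\|G_k\|+s\sqrt{2D_k}$. Then (3.5) follows from the Cauchy–Schwarz inequality, (2.1), and the identity $(1-s^2)\sigma/\bar\sigma+s^2/\rho=1$.

In case (B), Lemma 3.4 gives $\|r_k\|\le M\|G_k\|+N\varepsilon_k\|d_k\|$. Then (3.5) follows in the same way from $\sigma/\bar\sigma+\theta/\bar\theta=1$.

By (3.1), $2\eta\langle G_k,d_{k+1}\rangle=\alpha_k^2\|d_k\|^2-\|d_{k+1}\|^2-\|\eta G_k\|^2$. So (3.2) with $z=x_k$ becomes
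$$2\eta(\Delta_{k+1}-\Delta_k+D_k)\le\alpha_k^2\|d_k\|^2-\|d_{k+1}\|^2-\|\eta G_k\|^2+\eta\|r_k\|^2.\tag{3.7}$$
Inserting (3.5) gives (3.6). □

To dispense with monotonicity of $\{\alpha_k\}$, we use the auxiliary sequence of Attouch and Cabot [3]. Suppose that $t_k\ge1$ and $t_k-1=\alpha_kt_{k+1}$. For $x^*\in S$, put
$$z_k:=x_{k-1}+t_kd_k,\qquad h_k:=\frac1{2\eta}\|z_k-x^*\|^2.$$
By (3.1), $z_{k+1}=z_k-\eta t_{k+1}G_k$. Hence, with $t=t_{k+1}$,
$$h_k-h_{k+1}=t\langle G_k,x_{k+1}-x^*\rangle+(t^2-t)\langle G_k,d_{k+1}\rangle+\tfrac12\eta t^2\|G_k\|^2.\tag{3.8}$$

**Lemma 3.6.** *If $\alpha_k\le\widehat\alpha<1$ for all $k$ and $\sum\|d_k\|^2<\infty$, then $\sum_{k\ge2}\Delta_k<\infty$ and $\{x_k\}$ converges weakly to a point of $S$.*

*Proof.* The sequences $\{G_k\}$ and $\{v_k-w_k\}$ are square summable. By Lemma 2.1 and (3.3), Lemma 3.4 applies with $\zeta=v_k-w_k$. Thus $\{r_k\}$ is square summable too.

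Take $t_k:=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots\in[1,(1-\widehat\alpha)^{-1}]$. Then (3.8) and (3.2) with $z=x^*$ give
$$h_{k+1}\le h_k-\Delta_{k+1}+\tfrac12t_{k+1}\|r_k\|^2+t_{k+1}^2\|G_k\|\|d_{k+1}\|.$$
The last two terms are summable. So $\sum\Delta_k<\infty$, and $\{h_k\}$ converges for every $x^*\in S$. Apply Lemma 2.2 with $a_k=0$. □

**Theorem 3.7.** *Under Assumption 1, the sequence $\{x_k\}$ generated by Algorithm 1 converges weakly to a solution of (1.1), and*
$$F(x_k)-F^*=o(1/k),\qquad\|x_k-x_{k-1}\|^2=o(1/k).$$

*Proof.* We find $a,c>0$ such that $W_k:=\Delta_k+\frac a{2\eta}\|d_k\|^2$ satisfies
$$W_{k+1}\le W_k-c\|d_k\|^2.\tag{3.9}$$

In case (a), we have $\varepsilon_k=0$. Choose $a\in(\widehat\alpha,1)$ with $\bar\sigma:=2/(1+a)>\sigma$. By (3.1),
$$\|\eta G_k\|^2\le(a\|d_k\|+\|d_{k+1}\|)^2\le(1+a)(a\|d_k\|^2+\|d_{k+1}\|^2).$$
Since $(\bar\sigma-1)(1+a)=1-a$, the right side of (3.6) is at most
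$$a\|d_k\|^2-a\|d_{k+1}\|^2-(a^2-\widehat\alpha^2)\|d_k\|^2.$$
This proves (3.9).

In case (b), take $a=\bar\sigma=1$, so that $\bar\theta=\theta/(1-\sigma)<1$. Since $\varepsilon_k\le1-\alpha_k$, convexity in $\alpha_k$ gives
$$\alpha_k^2+\bar\theta\varepsilon_k^2\le\max\{\bar\theta,\ \widehat\alpha^2+\bar\theta(1-\widehat\alpha)^2\}<1.$$
Again (3.6) implies (3.9).

By (3.9), $\sum\|d_k\|^2<\infty$. Lemma 3.6 yields weak convergence and $\sum W_k<\infty$. As $\{W_k\}$ is non-increasing, $W_k=o(1/k)$. □

**Remark 3.8.** Theorem 3.7 contains [17, Theorem 3.6]. Indeed, (1.2) gives $s\le\sqrt2-1$, $N\le1/\sqrt2$ and $\eta N\le s(1+s)/2\le s$. Hence $\theta\le\theta_0:=(\sqrt2-1)/2$. If $M=N-\eta$, then $\sigma\le\theta$ by Remark 3.1. Otherwise,
$$\sqrt\sigma+\sqrt\theta=\frac{M+\eta N}{\sqrt\eta}\le\sqrt{\frac{\eta}{1-s^2}}\le\frac1{\sqrt2}.$$
In both cases
$$\sigma+\theta\le(\sqrt\sigma+\sqrt\theta)^2\le4\theta_0<1,\tag{3.10}$$
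so (b) holds. Condition (b) also admits, for instance, $(s,\eta)=(1/4,5/4)$, whereas (1.2) requires $\eta<1/2$.

Furthermore, [17, Assumption 2] implies $\widehat\alpha(\widehat\alpha+u)(1+\widehat\alpha+u)<u$ for some $u>0$. For $\widehat\alpha\ge1/3$, the left side is at least $u+\frac13(u-\frac23)^2$. That assumption therefore forces $\widehat\alpha<1/3$.

### 3.3. The overlapped variant

The second method of [17], the OEGA, is Algorithm 1 with $v_k=w_k+\beta_k(w_k-w_{k-1})$. Its convergence theorem [17, Theorem 4.2] also requires (1.2) and a non-decreasing $\{\alpha_k\}$ with $\widehat\alpha<1/3$.

**Theorem 3.9.** *Let $\alpha_k\in[0,\widehat\alpha]$ with $\widehat\alpha<1$, and let $\beta_k\in[0,1]$. If*
$$q:=(\sqrt\sigma+\sqrt\theta)^2+\frac{\theta\widehat\alpha^2}{1-\widehat\alpha^2}<1,$$
*then the conclusions of Theorem 3.7 hold for the OEGA. In particular, they hold under (1.2) with $\widehat\alpha=2/3$.*

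*Proof.* Inequalities (3.3) and (3.7) do not depend on the form of $v_k$. The proof of Lemma 3.6 also remains valid. For $k\ge2$, apply Lemma 3.4 with $\zeta=v_k-w_k=\beta_k(\alpha_kd_k-\eta G_{k-1})$ to get
$$\sqrt\eta\|r_k\|\le\sqrt\sigma\|\eta G_k\|+\sqrt\theta\|\eta G_{k-1}\|+\sqrt\theta\,\widehat\alpha\|d_k\|.$$
Let $\lambda:=\sqrt\theta/(\sqrt\sigma+\sqrt\theta)$. By the Cauchy–Schwarz inequality, $\eta\|r_k\|^2\le qJ_k$, where
$$J_k:=(1-\lambda)\|\eta G_k\|^2+\lambda\|\eta G_{k-1}\|^2+(1-\widehat\alpha^2)\|d_k\|^2.$$
By (3.7), $W_k:=2\eta\Delta_k+\|d_k\|^2+\lambda\|\eta G_{k-1}\|^2$ satisfies $W_{k+1}\le W_k-(1-q)J_k$. We conclude as in Theorem 3.7. Under (1.2) with $\widehat\alpha=2/3$, (3.10) gives $q\le\frac{24}5\theta_0<1$. □

## 4. Accelerated Doubly-Inertial Algorithm

We now let $\alpha_k$ tend to $1$ in Algorithm 1, while $\beta_k\in[0,1]$ remains arbitrary.

### 4.1. Algorithmic framework

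**Assumption 2.** *We have $\sigma<1$ and $\alpha_k=(t_k-1)/t_{k+1}$, where $\{t_k\}\subset[1,\infty)$ is non-decreasing and satisfies*
$$t_{k+1}^2-t_k^2\le t_{k+1},\qquad\inf_k t_k/k>0.$$

This covers Nesterov's rule $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$. It also covers $t_k=1+\frac{k-1}{a-1}$ with $a\ge3$, for which $\alpha_k=\frac{k-1}{k+a-1}$.

### 4.2. Convergence analysis

**Theorem 4.1.** *Suppose that Assumption 2 holds. For every sequence $\{\beta_k\}\subset[0,1]$, the iterates of Algorithm 1 converge weakly to a solution of (1.1), and*
$$F(x_k)-F^*=O(1/k^2),\qquad\|x_k-x_{k-1}\|=O(1/k).$$
*If $t_{k+1}^2-t_k^2\le m\,t_{k+1}$ for some $m<1$ and all $k$, both estimates hold with $o$ in place of $O$.*

*Proof.* Apply Lemma 3.5 with $\bar\sigma=1$. Write $t=t_{k+1}$ and
$$W_k:=\Delta_k+\frac{\|d_k\|^2}{2\eta},\qquad\omega_k:=\frac{\bar\theta\varepsilon_k^2\|d_k\|^2}{2\eta}.$$
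Then (3.6) reads
$$W_{k+1}\le\Delta_k+\frac{\alpha_k^2}{2\eta}\|d_k\|^2-(1-\rho)D_k+\omega_k.\tag{4.1}$$
Fix $x^*\in S$. Add (3.2) at $z=x_k$ and at $z=x^*$ with weights $t^2-t$ and $t$. Using (3.8) and then (3.5), we obtain
$$\begin{aligned}t^2\Delta_{k+1}+h_{k+1}&\le(t^2-t)(\Delta_k-D_k)+h_k+\tfrac12t^2\big(\|r_k\|^2-\eta\|G_k\|^2\big)\\&\le(t^2-t)\Delta_k+h_k+\big(t-(1-\rho)t^2\big)D_k+t^2\omega_k.\end{aligned}$$
Let $C:=\frac1{4(1-\rho)^2}$, so that $t-(1-\rho)t^2\le C(1-\rho)$. Adding $C$ times (4.1) shows that $V_k:=t_k^2\Delta_k+h_k+CW_k$ satisfies
$$V_{k+1}\le V_k-(t_k^2-t^2+t)\Delta_k+(t^2+C)\omega_k.\tag{4.2}$$

We next show that the error terms in (4.2) are summable. Assumption 2 gives $t-t_k\le1$. Hence $\sum1/t_k=\infty$ and $\varepsilon_k\le1-\alpha_k\le2/t$. Let
$$B_k:=\max\left\{\frac{\|x_1-x^*\|^2}{2\eta},V_2,\dots,V_k\right\}.$$
By (2.2), both $z_k$ and $x_{k-1}$ lie within $\sqrt{2\eta B_k}$ of $x^*$. Since $t_kd_k=z_k-x_{k-1}$, it follows that
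$$\|d_k\|^2\le\frac{8\eta B_k}{t_k^2},\qquad(t^2+C)\omega_k\le\frac{16(1+C)\bar\theta}{t_k^2}B_k.\tag{4.3}$$
Thus $B_{k+1}\le\big(1+16(1+C)\bar\theta/t_k^2\big)B_k$. As $\sum t_k^{-2}<\infty$, the sequence $\{B_k\}$ is bounded. This proves both $O$-estimates.

By (4.2) and (4.3), $\{V_k\}$ converges for every $x^*\in S$. The difference $V_k-h_k\ge0$ does not depend on $x^*$, so Lemma 2.2 gives weak convergence.

For the last assertion we argue as in [4]. In this case (4.2) gives $\sum t_{k+1}\Delta_k<\infty$. Multiply (4.1) by $t^2$ and use $t^2\alpha_k^2=(t_k-1)^2\le t_k^2-t_k$ to get
$$t^2W_{k+1}\le t_k^2W_k-\frac{t_k}{2\eta}\|d_k\|^2+t\Delta_k+t^2\omega_k.$$
Hence $\{t_k^2W_k\}$ converges and $\sum t_kW_k<\infty$. Since $\sum1/t_k=\infty$, the limit is zero. □

**Remark 4.2.** If $\beta_k\le\alpha_k$ for all $k$ and $x_0=x_1\in\operatorname{dom}g$, then $\omega_k=0$ and (4.2) holds from $k=1$. This gives the explicit bound
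$$F(x_k)-F^*\le\frac1{t_k^2}\left((t_1^2+C)\Delta_1+\frac{\operatorname{dist}(x_1,S)^2}{2\eta}\right).$$

## 5. Sharpness of the Parameter Conditions

We test the preceding conditions on two problems, a scalar quadratic and a piecewise quadratic function in the plane.

### 5.1. The quadratic problem and exact thresholds

Let $\mathcal H=\mathbb R$, $f(x)=x^2/2$, $g=0$ and $\beta_k=0$. Then $u_k:=(-1)^kx_k$ obeys
$$u_{k+1}=\big((\eta-1)(1+\alpha_k)-s\eta\big)u_k+(\eta-1)\alpha_ku_{k-1}.\tag{5.1}$$
For $\eta>1$, the two coefficients sum to $1$ exactly when $\alpha_k$ equals
$$\alpha^*:=\frac{2-\eta+s\eta}{2(\eta-1)}.$$
For this value, $x_k=(-1)^k$ is an orbit. The next theorem gives step sizes for which no composite problem fails at a smaller inertia.

**Theorem 5.1.** *Suppose that*

*(i) $0<s\le2/3$ and $\eta=2-s$, or*

*(ii) $0<s\le1/5$ and $2-s\le\eta\le2$.*

*Let $\widehat\alpha\in[0,1)$. Then Algorithm 1 converges weakly to a solution for every problem (1.1), all initial points and all sequences $0\le\beta_k\le\alpha_k\le\widehat\alpha$ if and only if $\widehat\alpha<\alpha^*$. In that case the rates of Theorem 3.7 hold.*

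*Proof.* If $\widehat\alpha\ge\alpha^*$, take $\alpha_k\equiv\alpha^*>0$ in (5.1). This proves necessity. Now let $\widehat\alpha<\alpha^*$.

In case (i), $N-\eta\le s\le\delta$. Hence
$$\sigma=\frac{4(1-s)}{(2-s)(1+s)}=\frac2{1+\alpha^*},$$
and Theorem 3.7 applies.

In case (ii), write $a=\alpha^*$ and define
$$Y:=\frac{1+s}{\eta-1},\quad K:=\frac2{1-s},\quad\xi:=\frac{\eta-1}{1-s},\quad\mu:=\frac K{Y+1},\quad\nu:=\frac{sK}{Y-1}-1,\quad\kappa:=\frac{a\xi}{2\eta}.$$
Then $Y=1+2a-s$ and $\eta Y=2(1+a)$. The hypothesis gives $s\le Y-1\le sK$ and $K\le5/2$. Therefore
$$1\le\mu\le\tfrac54,\qquad0\le\nu\le\tfrac32,\qquad0<a\le\min\{Y-1,\tfrac7{20}\},\qquad1\le\xi\le\tfrac1{1-s}.$$
Fix $k$ and drop the index from $G_k,r_k,e_k$. Put $b:=\alpha_kd_k/a$ and $p:=d_{k+1}$, so that $G=(ab-p)/\eta$. We claim that
$$T:=\Delta_k-\Delta_{k+1}+\kappa(\|b\|^2-\|p\|^2)\ge0.\tag{5.2}$$

*Suppose that alternative (A) of Lemma 3.3 holds.* Start from (3.2) with $z=x_k$ and use $2D_k\ge\|e\|^2$. Then subtract the nonnegative quantities
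$$\mu\big(\langle r,\delta G-se\rangle-\|r\|^2\big)\quad\text{and}\quad\nu\big(-\langle e,p+r\rangle-\|e\|^2\big).$$
This gives $T\ge\mathcal Q(b,p,r,e)$, where
$$\begin{aligned}\mathcal Q:={}&\kappa(\|b\|^2-\|p\|^2)-\langle G,p+\mu\delta r\rangle+(\mu-\tfrac12)\|r\|^2+(\nu+\tfrac12)\|e\|^2\\&+(\mu s+\nu)\langle r,e\rangle+\nu\langle e,p\rangle.\end{aligned}$$
It suffices to prove $\mathcal Q\ge0$ for scalar arguments. At the point $(b,p,r,e)=(2,-2,Y+1,1-Y)$ we have $G=Y$, $p+\mu\delta r=2\xi$ and $\delta G-se=r$. The partial derivatives there are
$$\begin{aligned}\partial_b\mathcal Q&=4\kappa-2a\xi/\eta=0,&\partial_p\mathcal Q&=(\xi-1)Y-\nu(Y-1)=0,\\ \partial_r\mathcal Q&=(\mu-1)(Y+1)-\nu(Y-1)=0,&\partial_e\mathcal Q&=sK-(1+\nu)(Y-1)=0.\end{aligned}$$
This point therefore lies in the kernel of $\mathcal Q$, and it is outside the hyperplane $G=0$. So we only need $\mathcal Q\ge0$ on that hyperplane, where
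$$2\mathcal Q=\frac{\xi(1-a^2)}{a\eta}p^2+(2\mu-1)r^2+(2\nu+1)e^2+2(\mu s+\nu)re+2\nu ep.$$
Completing the squares in $p$ and $r$ reduces this to
$$2\nu+1\ge\frac{(\mu s+\nu)^2}{2\mu-1}+\frac{a\eta\,\nu^2}{\xi(1-a^2)}.\tag{5.3}$$
The first term on the right is at most $(\nu+\frac14)^2$. For the second, we use
$$\frac{a\eta(1+\nu)}\xi\le\frac{sK\eta}\xi=\frac{2s\eta}{\eta-1}\le\frac9{10},\qquad1-a^2\ge\frac{351}{400},\qquad\frac\nu{1+\nu}\le\frac35,$$
which bound it by $\frac8{13}\nu$. The concave function $2\nu+1-(\nu+\frac14)^2-\frac8{13}\nu$ is positive at $\nu=0$ and at $\nu=\frac32$. This proves (5.3).

*Suppose that alternative (B) holds.* Here $\varepsilon_k=0$ and $1\le P\le2(1-s)/s$. With $\chi:=\frac{s^2}{4(1-s)}$, we have
$$\Omega\ge1+\frac2P-\frac1{P^2}\ge\frac{1-\chi}{1-s},$$
$$(1+a)\eta=2(1+s)\left(1+\frac{(2-\eta)^2}{4(\eta-1)}\right)\le2(1+s)(1+\chi).$$
Thus $\tau:=\eta/\Omega$ satisfies
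$$2-(1+a)\tau\ge\frac{2(s^2-2\chi+s^2\chi)}{1-\chi}\ge2s^2-4\chi=\frac{s^2(1-2s)}{1-s}.\tag{5.4}$$
Lemma 3.4 gives $\|r\|^2\le\tau\eta\|G\|^2$. By (3.2),
$$2\eta T\ge a(\xi-\tau a)\|b\|^2+2a(\tau-1)\langle b,p\rangle+(2-\tau-a\xi)\|p\|^2.$$
The first coefficient is positive, since $\tau a<2a/(1+a)<1$. By (5.4) and $(\xi-1)^2/\xi\le s^2/(1-s)$, the determinant of this form is
$$a\xi\left[(1-a)\big(2-(1+a)\tau\big)-\frac{a(\xi-1)^2}\xi\right]\ge\frac{a\xi s^2}{1-s}\big[(1-a)(1-2s)-a\big].$$
The last bracket is at least $\frac{13}{20}\cdot\frac35-\frac7{20}>0$. This proves (5.2) in both alternatives.

Finally, (5.2) implies
$$\Delta_{k+1}+\kappa\|d_{k+1}\|^2\le\Delta_k+\kappa(\widehat\alpha/a)^2\|d_k\|^2.$$
This has the form (3.9), so the proof ends as that of Theorem 3.7. □

The same quadratic shows that the step-size bound for acceleration is attained.

**Corollary 5.2.** *Let $s=(5-\sqrt{17})/2$ and $\eta^*:=(\sqrt{17}-1)/2\approx1.56$. Then $\sigma<1$ for all $\eta\in[s,\eta^*)$, so Theorem 4.1 applies. For every $\eta>\eta^*$, Algorithm 1 with $t_k=(k+2)/2$, $\alpha_k=k/(k+3)$ and $\beta_k=0$ has unbounded orbits.*

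*Proof.* We have $\eta^*=2-s$ and $\eta^*(3-s)=4$. The ratio $(\eta-s)^2/(\eta(1-s^2))$ increases for $\eta\ge s$ and equals $1$ at $\eta^*$. Remark 3.1 gives the first claim.

For $\eta>\eta^*$, the coefficients in (5.1) have positive limits with sum $\eta(3-s)-3>1$. So if $k_0$ is large and $u_{k_0-1}=u_{k_0}=1$, then $u_k\to\infty$. Since $(\eta-1)\alpha_k\ne0$, the recursion can be solved backwards for $x_0,x_1$. □

For equal step sizes, the choice $\beta_k=0$ allows the whole classical range.

**Corollary 5.3.** *Let $\beta_k\equiv0$ and $s=\eta$. If $s<1$, the conclusions of Theorem 3.7 hold for every $\widehat\alpha<1$, and those of Theorem 4.1 hold for every $\{t_k\}$ as in Assumption 2. If $s\ge1$, convergence to a solution can fail even for $\alpha_k\equiv0$.*

*Proof.* Alternative (A) always holds, and in that case Lemma 3.5 uses $\sigma$ only through (2.1). Since $\delta=0$, the lemma and both proofs remain valid with $\sigma$ replaced by $0$. For $s\ge1$ and $\alpha_k\equiv0$, the quadratic problem gives $x_{k+1}=(1-s+s^2)x_k$, with a factor of at least $1$. □

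### 5.2. A planar problem with a periodic orbit

Corollary 5.3 does not extend to the Nesterov-type choice $\beta_k=\alpha_k$. In particular, the second entry of the maximum in (1.3) cannot simply be dropped.

**Theorem 5.4.** *There is a convex function $f$ on $\mathbb R^2$, with a $1$-Lipschitz gradient and a unique minimizer, that has the following property. For all $(s,\eta,\alpha)$ near $(1,1,1)$, Algorithm 1 with $g=0$ and $\alpha_k=\beta_k=\alpha$ has a nonconstant periodic orbit. This includes parameters with $s=\eta<1$ and $\alpha<1$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $b=2+i$ and $p=3+3i$. Define $\psi(u):=\max_{0\le j\le3}\langle i^jb,u\rangle$ on the square $[-3,3]^2$, and $\psi:=+\infty$ outside it. Let
$$f(x):=\min_u\{\psi(u)+\tfrac12\|x-u\|^2\}.$$
Then $f$ is convex, $\nabla f=\mathrm{Id}-\mathbf{prox}_\psi$ is $1$-Lipschitz, $f(ix)=f(x)$, and $0$ is the only minimizer.

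We have $\partial\psi(p)=b+\mathbb R^2_+$. Also, $\psi=\langle b,\cdot\rangle$ near $p-b=1+2i$. Therefore
$$\nabla f(w)=w-p\ \text{ if }w-b-p\in\mathbb R_+^2,\qquad\nabla f(y)=b\ \text{ for }y\text{ near }p.\tag{5.5}$$
Consider sequences with $x_{k+6}=ix_k$ and
$$x_{k+1}-(1+\alpha)x_k+\alpha x_{k-1}=-\eta b,\qquad k=1,\dots,6.\tag{5.6}$$
This is a square linear system for $x_1,\dots,x_6$. It is nonsingular at $\alpha=1$, because a homogeneous solution is affine in $k$ and satisfies $x_{k+6}=ix_k$, so it vanishes. The solution thus depends continuously on $(\eta,\alpha)$ near $(1,1)$. At $(1,1)$ it is
$$2(x_0,\dots,x_7)=(51-27i,\ 57-9i,\ 59+7i,\ 57+21i,\ 51+33i,\ 41+43i,\ 27+51i,\ 9+57i).$$
For $k=1,\dots,6$, both coordinates of $w_k-b=x_{k+1}$ exceed $3$. The coordinates of $w_k-b$ still exceed $3$ for nearby parameters.

By (5.5), $y_k=p+(1-s)(w_k-p)$ for these $k$, and hence $\nabla f(y_k)=b$ when $s$ is near $1$. So (5.6) coincides with Algorithm 1 for $k=1,\dots,6$. Rotational symmetry extends this to all $k$, giving an orbit of period $24$. □

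## 6. Conclusions

The DEGA converges with rate $o(1/k)$ under arbitrary inertia bounded away from $1$, on a larger step-size region than that of [17]. With Nesterov's rule in its first inertial step, it attains the rate $O(1/k^2)$ and its iterates converge, independently of the second inertial parameter. This answers the rate question raised in [17]. An iteration uses two gradients, so we do not claim a better constant per gradient than that of FISTA.

The inertia bound is exact for the step sizes of Theorem 5.1, and the step-size thresholds are exact in the settings of Corollaries 5.2 and 5.3. We have not determined the exact region for the remaining parameters, nor whether the OEGA admits inertia close to $1$ throughout (1.2).

## References

[1] F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM Journal on Control and Optimization*, 38:1102–1119, 2000.

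[2] M. M. Alves and R. T. Marcavillaca. On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138, 2018.

[3] H. Attouch and A. Cabot. Convergence rates of inertial forward-backward algorithms. *SIAM Journal on Optimization*, 28:849–874, 2018.

[4] H. Attouch and J. Peypouquet. The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$. *SIAM Journal on Optimization*, 26:1824–1834, 2016.

[5] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[6] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[7] R. I. Boţ and E. R. Csetnek. A hybrid proximal-extragradient algorithm with inertial effects. arXiv:1407.0214, 2014.

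[8] R. I. Boţ, J. Fadili, and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.

[9] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166:968–982, 2015.

[10] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

[11] P. R. Johnstone and P. Moulin. Local and global convergence of a general inertial proximal splitting scheme for minimizing composite functions. *Computational Optimization and Applications*, 67:259–292, 2017.

[12] G. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

[13] J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

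[14] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23:1092–1125, 2013.

[15] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 269:543–547, 1983.

[16] T. P. Nguyen, E. Pauwels, E. Richard, and B. W. Suter. Extragradient method in optimization: convergence and complexity. *Journal of Optimization Theory and Applications*, 176:137–162, 2018. Statement numbers refer to arXiv:1609.08177.

[17] J. Yu, Z. Wang, Q. Wang, and H. He. Inertial proximal extragradient algorithms for nonsmooth composite optimization. *Optimization Eruditorum*, 2(2):97–115, 2025.
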